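# Bayesian Optimisation for Problems with Many Constraints: An Additive Law for Decoupled Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A design often has to pass many expensive black-box tests, each of which can be run on its own. Existing guarantees for this setting multiply the cost of learning one function accurately by the number $K$ of constraints. We prove that the two costs only add. For independent Gaussian process constraints on $N$ designs, with arbitrary means and kernels, there is with high probability a set of $O(\log^2N)$ constraints such that all the others can be perturbed by an inverse polylogarithmic amount without moving the optimum. For kernels of rank $D$, this yields expected opportunity cost $\varepsilon$ from $\tilde O(KD+D/\varepsilon^2)$ noisy evaluations. Infeasible recommendations are penalised in full, and no Slater condition is assumed. The bound is minimax optimal up to logarithms, whereas evaluating all functions together costs $\tilde\Theta(KD/\varepsilon^2)$.

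## 1 Introduction

A structure must survive many load cases, and a controller must be safe in many scenarios. In such problems each constraint has its own expensive simulation, and a design that fails any one of them is of no use.

Ungredda and Branke (2021) model constraints as independent Gaussian processes (GPs). They judge a recommendation by an opportunity cost that gives every infeasible design the same penalty value. Their constrained Knowledge Gradient (cKG) evaluates all functions together, and they leave separate, or *decoupled*, evaluation for future work.

Decoupling should help, since few constraints are usually active at the optimum. In a non-convex problem, however, this is not enough. Many better designs may be infeasible by tiny margins, each because of a different constraint, and all of them have to be ruled out.

Our results are as follows.

1. We prove that, with high probability, a few constraints rule out all such designs at once (Theorem 1). No convexity, smoothness or constraint qualification is needed.
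2. We give an algorithm whose budget depends on $K$ and on the target accuracy additively, up to logarithms (Theorem 2). The result extends to continuous domains (Corollary 1).
3. We show that the guarantee also holds for arbitrary fixed functions of bounded kernel norm, once the constraint limits are randomly perturbed (Theorem 2).
4. We prove matching lower bounds, which determine how much decoupling saves (Theorem 3).

Section 2 discusses earlier work and Section 3 defines the problem. Section 4 presents the models, the algorithm and its guarantees, Section 5 compares coupled with decoupled evaluation, and Section 6 concludes. Formal statements and proofs are in Appendix A.

## 2 Literature Review

Constrained Expected Improvement weights the improvement by the probability of feasibility (Schonlau et al., 1998; Gardner et al., 2014). Wang et al. (2025) obtained rates for it with exact, coupled evaluations. cKG (Ungredda and Branke, 2021) also values information about the constraints. The analysis given there is asymptotic and concerns finite domains.

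Gelbart et al. (2014) introduced decoupled constraints, and Hernández-Lobato et al. (2016) treated them by entropy search. Lin et al. (2025) proposed a decoupled cKG. Their experiments show that it concentrates on the binding constraints and saves evaluations.

The closest finite-budget results are the following two. Zhang et al. (2023) bound the budget by $\varepsilon^{-2}$ times the *sum* of the information gains of all $K+1$ functions, assuming that the optimum is strictly feasible. Nguyen et al. (2024) analyse an optimistic decoupled algorithm under a loss that charges a violation according to its size. For kernels of rank $D$, both bounds are of order $KD/\varepsilon^2$ up to logarithms, so neither shows a gain from decoupling. We know of no earlier bound in which $K$ enters additively.

Our main proof borrows two ideas. The first is Razborov's (1995) encoding proof of the switching lemma of Håstad (1986). The second is Nazarov's (2003) observation that a point displaced along the outer normal of a facet of a polytope still identifies that facet. We need both because each of our variables is a whole correlated function, so changing it at one design changes it at the others. The one-step case of the argument resembles Boppana's (1997) sensitivity bound and gives an auxiliary anti-concentration estimate (Lemma 3). Peccati and Turchi (2021) prove such estimates without independence, at the cost of a factor $N$.

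For convex programs, small determining sets of constraints are classical (Clarkson, 1995). Random perturbation as a source of stability goes back to Spielman and Teng (2004) and Beier and Vöcking (2006). Our refinement loop follows the standard conversion of certificates into decision trees (Blum and Impagliazzo, 1987).

## 3 Problem Definition

Let $\mathbb X$ be a set of $N\ge2$ designs. Continuous domains are treated in Corollary 1. The aim is to attain

$$f^*=\max_{x\in F}f(x),\qquad F=\{x\in\mathbb X: c_k(x)\le0,\ k=1,\dots,K\}.$$

A *decoupled* evaluation returns one of $f,c_1,\dots,c_K$ at one design and costs one unit. A *coupled* evaluation returns all of them at one design and costs $K+1$ units. Observations carry independent centred Gaussian noise. Its variance is known, may depend on the function and the design, and may be zero.

After spending at most $B$ units, a policy recommends $x_r$ and incurs the opportunity cost of Ungredda and Branke (2021),

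$$OC(x_r)=\begin{cases}f^*-f(x_r)&x_r\in F,\\ f^*-M&x_r\notin F,\end{cases}$$

where $M$ is a fixed penalty value. If $F$ is empty we set $f^*=M$. Write

$$\underline f=\min\{M,\min f\},\qquad R=\max\{M,\max f\}-\underline f,\qquad \bar R=\mathbb E R,$$

so that $OC\le R$. Logarithms are natural, and $\tilde O$ hides powers of $\log(NK/\varepsilon)$.

## 4 The Screen-and-Refine Algorithm

### 4.1 Statistical Model

Each function has a known kernel with diagonal at most 1. We treat two models together.

*Bayesian model.* The functions $f,c_1,\dots,c_K$ are independent GPs with arbitrary known means, and every $c_k(x)$ has variance 1. For positive variances this is only a normalisation, because dividing $c_k(x)$ by its standard deviation leaves $F$ unchanged. In this model we put $\rho=1$.

*Smoothed model.* The functions $f,c_1^0,\dots,c_K^0$ are fixed and lie in the unit balls of the reproducing kernel Hilbert spaces of their kernels. The constraints are $c_k=c_k^0-\theta_k$. The limits $\theta_k\sim N(0,\rho^2)$, with $0<\rho\le1$, are independent and known to the policy. Posterior means and variances refer to the usual GP formulae, with prior mean $0$ for $f$ and $-\theta_k$ for $c_k$. This model allows any relationship between the underlying functions.

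Posterior variances do not depend on the observed values. To *learn a function to level $a$* is to evaluate it on a predetermined list of designs, with repeats allowed, that makes its posterior standard deviation at most $a$ everywhere. Let $T_f(a)$ be the length of such a list for $f$, and let $T_c(a)$ bound the length for every constraint.

These lengths are well understood. If the noise variance is at most $\sigma^2$, then $n$ evaluations suffice to reduce the largest posterior variance to

$$\frac{2\gamma_n}{n\log(1+\sigma^{-2})},$$

where $\gamma_n$ is the maximum information gain. The list is obtained by repeatedly choosing a design of largest variance at noise level $\sigma^2$ (Srinivas et al., 2010; Vakili et al., 2021). A kernel of rank $D$ has $\gamma_n\le\frac D2\log(1+n/(D\sigma^2))$. For $\sigma=1$ and $a\le1$ this gives

$$T_f(a),\,T_c(a)=O\big(Da^{-2}\log(2/a)\big).\tag{1}$$

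### 4.2 Recommended Solution

The algorithm ranks the designs by estimated objective value. It recommends the first one whose estimated constraint values are all at most $-\tau$, for a small back-off $\tau>0$.

In the Bayesian model one may instead use the rule of Ungredda and Branke (2021). It maximises $(\mu_f(x)-M)\,\mathrm{PF}(x)$, where $\mu_f$ is the posterior mean of $f$ and PF is the posterior probability of feasibility. That rule minimises the posterior expected opportunity cost, so our bounds on $\mathbb E[OC]$ hold for it too.

### 4.3 The Constraints That Need Refining

For a failure probability $\eta\in(0,1/2]$, set

$$\beta=\sqrt{2\log(2NK/\eta)},\qquad L=\lceil4\log(N/\eta)\rceil,\qquad \delta=\frac1{80L\beta}.\tag{2}$$

In the Bayesian model, Theorem 1 says the following. *With probability at least $1-3\eta$, there is a set $Q$ of at most $L^2$ constraints such that changing all the others arbitrarily, by up to $\delta$ at every design, does not change the optimal design.*

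It is therefore enough to know most constraints to accuracy about $\delta$, however small the desired opportunity cost. The set $Q$ is random and unknown, but the algorithm below refines a new member of such a set in every round.

### 4.4 Overall Algorithm

**Algorithm 1 (Screen-and-Refine).** *Input:* $\tau$ and $\eta$. Put $h=\rho\delta/4$.

0. Learn $f$ to level $\tau/(2\beta)$. Rank the designs by decreasing posterior mean $\hat f$, breaking ties by a fixed rule.
1. *Screen.* Learn every $c_k$ to level $h/(4\beta)$, with posterior mean $\check c_k$. Set $\ell_k=\check c_k+\tau-h$ and $u_k=\check c_k+\tau+h$.
2. Let $x$ be the first design with $\ell_k(x)\le0$ for all $k$. If there is none, return any design.
3. Let $U=\{k:u_k(x)>0\}$. Return $x$ if $U$ is empty, or if refining $U$ would bring the number of refined constraints above $L^3$.
4. *Refine.* For each $k\in U$, evaluate $c_k$ on its list for level $\tau/(2\beta)$. Let $\hat c_k$ be the posterior mean given both lists, and set $\ell_k=u_k=\hat c_k+\tau$. Go to Line 2.

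Theorem 2 bounds the budget and the opportunity cost. To reach $\mathbb E[OC]\le\varepsilon$, take

$$\eta=\min\Big\{\frac12,\frac{\varepsilon}{14\bar R}\Big\},\qquad \tau=\frac{\varepsilon}{4+160\bar RL\beta/\rho}.$$

For fixed $\bar R$ and $\rho$, kernels of rank $D$ and noise variance at most 1, Eqn. (1) then gives

$$B=\tilde O\big(KD+D/\varepsilon^2\big).$$

For the squared exponential kernel on $[0,1]^d$, which Ungredda and Branke use, $\gamma_n=O(\log^{d+1}n)$ (Srinivas et al., 2010). Corollary 1 then gives $B=\tilde O(K+\varepsilon^{-2})$ in every fixed dimension.

## 5 Coupled versus Decoupled Evaluation

Theorem 3 determines the budget needed for expected opportunity cost $\varepsilon$, in the worst case over priors of rank $D$ whose constraints share a kernel.

| Evaluations | Necessary and sufficient budget |
|---|---|
| Coupled | $\tilde\Theta(KD/\varepsilon^2)$ |
| Decoupled | $\tilde\Theta(KD+D/\varepsilon^2)$ |

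Decoupling thus saves a factor $\min\{K,\varepsilon^{-2}\}$, up to logarithms. Once $\varepsilon\le K^{-1/2}$, a problem with $K$ constraints costs about as much as a problem with one. The coupled lower bound applies to every coupled policy, including cKG. Both lower bounds hold even when the objective is known.

## 6 Conclusion

We showed that the optimum of a problem with independent Gaussian constraints is sensitive to only polylogarithmically many of them. This determines the minimax cost of decoupled constrained optimisation up to logarithms, under a loss that forgives no violation.

Several questions remain. First, our logarithmic factors are large, and on $[0,1]^d$ they include powers of $d$. Second, optimality holds in the worst case over priors, and local refinement may do better for a particular prior. Third, we assume known kernels. Finally, we do not know whether a one-step policy such as decoupled cKG attains the additive bound.

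## A Theoretical Results

Theorem 1 rests on Lemmas 1 and 2. Together with Lemma 3, it gives the guarantee for the algorithm in Theorem 2. Theorem 3 contains the lower bounds.

We use the constants in Eqn. (2) and put $s=1/(8\beta)$. Note that $\beta\ge1$ and $\delta\le s$. In Lemmas 1 and 2, $c_1,\dots,c_K$ are independent Gaussian vectors indexed by $\mathbb X$, with arbitrary means $\mu_k(x)$ and unit variances. The correlations within each vector are arbitrary and may be degenerate. A total order on $\mathbb X$ is fixed.

The first lemma shows that a nearly feasible design has few nearly active constraints.

**Lemma 1.** *Let $G$ be the event that*

*(i) $|c_k(x)-\mu_k(x)|\le\beta$ for all $k$ and $x$, and*

*(ii) every $x$ with $\max_kc_k(x)\le2s$ has at most $L$ indices $k$ with $c_k(x)>-4s$.*

*Then $\mathbb P(G)\ge1-2\eta$.*

*Proof:* Part (i) fails with probability at most $2NKe^{-\beta^2/2}=\eta$. Fix $x$ and let

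$$I_k=\{-4s<c_k(x)\le2s,\ |c_k(x)-\mu_k(x)|\le\beta\}.$$

Adding $6s$ moves the values of $c_k(x)$ allowed by $I_k$ above $2s$. It multiplies their density by at least $e^{-6s\beta-18s^2}\ge1/3$. Hence $\mathbb P(c_k(x)>2s)\ge\mathbb P(I_k)/3$, and the independent non-negative variables

$$w_k=1+\tfrac13\mathbf 1_{I_k}-\mathbf 1\{c_k(x)>2s\}$$

have means at most 1. If (i) holds and $x$ violates (ii), then $\prod_kw_k\ge(4/3)^L$. By Markov's inequality this has probability at most $(3/4)^L\le e^{-L/4}\le\eta/N$. Summing over $x$ completes the proof. ∎

Next we collect greedily the constraints that rule out nearly feasible designs. Call $c$ *generic* if $c_k(x)\ne c_l(y)$ for all $x,y$ and all $k\ne l$. This holds almost surely.

Let $c$ be generic and let $S\subseteq\mathbb X$ contain no feasible design. The *chain of $S$* starts from $Q_0=\emptyset$. At step $j\ge1$, put

$$S_j=\{x\in S:c_k(x)\le0\text{ for all }k\in Q_{j-1}\}.$$

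The chain ends if $S_j$ is empty. Otherwise let

$$t_j=\min_{x\in S_j}\max_kc_k(x).$$

Let $x_j$ be the first minimiser, and let the *pivot* $k_j$ be the index with $c_{k_j}(x_j)=t_j$. Then set

$$Q_j=Q_{j-1}\cup\{k:c_k(x_j)>-2s\}.$$

Since $t_j>0$, we have $k_j\in Q_j\setminus Q_{j-1}$, so the pivots are distinct. The sets $S_j$ decrease, $c$ is generic, and $k_i\notin Q_j$ for $i>j$. Therefore

$$0<t_1<t_2<\cdots,\qquad c_{k_i}(x_j)\le-2s\quad\text{for }i>j.\tag{3}$$

The central step is that long chains of small violations are exponentially unlikely.

**Lemma 2.** *Fix $S\subseteq\mathbb X$, an integer $m\ge1$ and $0<a\le s$. Let $E$ be the event that $G$ holds, $c$ is generic, $S$ contains no feasible design, and the chain of $S$ has at least $m$ steps with $t_m\le a$. Then*

$$\mathbb P(E)\le(40L\beta a)^m.$$

*Proof:* Write $c_k(x)=\mu_k(x)+\langle e_k(x),Z_k\rangle$, with unit vectors $e_k(x)\in\mathbb R^N$ and independent standard Gaussian vectors $Z_k$. Regard $E$ as a set of values of $Z=(Z_1,\dots,Z_K)$. For $Z\in E$ and $r\in(0,s]^m$, define $Z'$ by

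$$Z'_{k_j}=Z_{k_j}-r_je_{k_j}(x_j),\qquad j=1,\dots,m,$$

leaving the other $Z_k$ unchanged. The corresponding constraints $c'$ satisfy

$$\|c'_{k_j}-c_{k_j}\|_\infty\le r_j\le s,\qquad c'_{k_j}(x_j)=t_j-r_j.\tag{4}$$

Let $\Psi(Z,r)=(Z',t)$, where $t=(t_1,\dots,t_m)$.

*Step 1: every point has at most $(4L)^m\,m!$ preimages under $\Psi$.* We describe a decoder that recovers $(Z,r)$ from $(Z',t)$ and a sequence of hints. It works in stages $j=1,\dots,m$.

On entering stage $j$, the decoder knows $Q_{j-1}$ and the triples $(k_i,x_i,r_i)$ for $i<j$. It can therefore undo the first $j-1$ displacements. Call the resulting constraints $\tilde c$. They equal $c$ except at the indices $k_j,\dots,k_m$. None of these lies in $Q_{j-1}$, so the decoder knows $S_j$.

Some of the pivots $k_i$ with $j\le i\le m$ may have been *revealed* by earlier hints, together with their labels $i$. The rest are *hidden*. Call $x\in S_j$ a *candidate* if

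$$\max_k\tilde c_k(x)<t_j\qquad\text{and}\qquad\tilde c_{k_i}(x)\le-s\ \text{ for every revealed }k_i\text{ with }i>j.$$

By (3), (4) and genericity, $x_j$ is a candidate. If $k_j$ is hidden, the decoder lets $y$ be the first candidate. If $k_j$ is revealed, it lets $y$ be the first minimiser of $\tilde c_{k_j}$ among the candidates. It then forms the list

$$\Lambda=\{k:\tilde c_k(y)>-3s\}.$$

By (4), $\max_kc_k(y)\le t_j+s\le2s$, and $c_k(y)>-4s$ for $k\in\Lambda$. Since $G$ holds, $|\Lambda|\le L$.

If $\Lambda$ contains a hidden pivot, the next hint is "reveal". It gives the position of one such pivot in $\Lambda$ and its label, and the decoder repeats the stage.

Otherwise the hint is "accept". We claim that in this case $k_j$ is revealed and $y=x_j$. By (4):

- every hidden pivot $k$ has $c_k(y)\le-2s$, because $k\notin\Lambda$;
- every revealed $k_i$ with $i>j$ has $c_{k_i}(y)\le0$, because $y$ is a candidate;
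- every $k\notin\{k_j,\dots,k_m\}$ has $c_k(y)=\tilde c_k(y)<t_j$.

Thus $c_k(y)<t_j$ for all $k\ne k_j$. Since $y\in S_j$, the definition of $t_j$ forces $c_{k_j}(y)\ge t_j>0$. So $k_j$ is not hidden, and the choice of $y$ gives

$$t_j\le c_{k_j}(y)\le\tilde c_{k_j}(y)+r_j\le\tilde c_{k_j}(x_j)+r_j=t_j.$$

Equality holds throughout. Hence $y$ is a minimiser in the definition of $x_j$, and $x_j$ is a minimiser in the definition of $y$. Both definitions break ties by the same order, so $y=x_j$.

The decoder now computes $r_j=t_j-\tilde c_{k_j}(y)$. It obtains $Q_j$ by adding to $Q_{j-1}$ every $k$ with $\tilde c_k(y)>-2s$, except the revealed $k_i$ with $i>j$. This rule includes $k_j$, since $t_j-r_j>-s$. It excludes all later pivots, as (3) requires, and at all other indices $\tilde c=c$. Stage $j$ is complete.

After stage $m$ the decoder knows $(Z,r)$. The hint sequence has exactly $m$ reveals and $m$ accepts. There are at most $4^m$ ways to interleave them, $L^m$ choices of positions and $m!$ choices of labels. This proves Step 1.

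*Step 2: change of variables.* Partition $E$ into finitely many Borel sets according to $(x_j,k_j)_{j\le m}$. On one such set, extend the quantities $z_j=\langle e_{k_j}(x_j),Z_{k_j}\rangle$ to an orthonormal coordinate system. This is possible because the pivots are distinct. The map $\Psi$ acts by

$$(z_j,r_j)\mapsto\big(z_j-r_j,\ z_j+\mu_{k_j}(x_j)\big)$$

and fixes the other coordinates. On each piece it is therefore injective and preserves Lebesgue measure.

Let $p$ be the standard Gaussian density. On $G$ we have $|z_j|\le\beta$, so

$$p(Z')\ge e^{-m(\beta s+s^2/2)}p(Z)\ge(4/5)^mp(Z).$$

By (3), $t$ lies in the simplex $\{0<t_1<\dots<t_m\le a\}$, which has volume $a^m/m!$. Step 1 now gives

$$(4s/5)^m\,\mathbb P(E)\le\int_{E\times(0,s]^m}p(Z')\,dZ\,dr\le(4L)^m\,m!\cdot\frac{a^m}{m!}.$$

Thus $\mathbb P(E)\le(5La/s)^m=(40L\beta a)^m$. ∎

For any array of constraint values $c$, let $\operatorname{first}(c)$ be its first feasible design, or the symbol "none" if there is no such design.

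**Theorem 1.** *Fix a total order on $\mathbb X$. Let $c_1,\dots,c_K$ be independent Gaussian vectors indexed by $\mathbb X$, with arbitrary means and with all variances at least $v^2$, where $v>0$. With probability at least $1-3\eta$, both of the following hold.*

*(a) Every $x$ with $\max_kc_k(x)\le v\delta$ has at most $L$ indices $k$ with $c_k(x)\ge-v\delta$.*

*(b) There is a set $Q$ of at most $L^2$ indices such that $\operatorname{first}(c')=\operatorname{first}(c)$ for every array $c'$ with*

$$c'_k=c_k\quad(k\in Q),\qquad\|c'_k-c_k\|_\infty\le v\delta\quad(k\notin Q).$$

*Proof:* Dividing each $c_k(x)$ by its standard deviation reduces the claim to unit variances and $v=1$. Apply Lemma 2 with $m=L$ and $a=\delta$ to each of the $N$ non-empty initial segments of the order. These events have total probability at most $N2^{-L}\le\eta$. So with probability at least $1-3\eta$, the event $G$ holds, $c$ is generic, and none of these events occurs. Part (a) follows from $G$.

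Let $S$ be the set of designs preceding $\operatorname{first}(c)$, or all of $\mathbb X$ if none is feasible. Its chain has some number $j\le L-1$ of steps with violation at most $\delta$. By $G$, $|Q_j|\le L(L-1)$. Every $x\in S$ either violates a constraint in $Q_j$, or lies in $S_{j+1}$ and has $\max_kc_k(x)>\delta$.

Form $Q$ from $Q_j$ by adding the at most $L$ indices with $c_k(\operatorname{first}(c))\ge-\delta$, if a feasible design exists. Under any $c'$ as in (b), every design in $S$ remains infeasible, and $\operatorname{first}(c)$ remains feasible if it exists. ∎

Independence across constraints cannot be dropped. If all the $c_k(x)$ equal one standard normal variable, then (b) requires all $K$ indices with probability of order $\delta$. This is much larger than $\eta$ when $\eta$ is small.

To bound the cost of backing off from the boundary, define

$$W(t)=\max\{f(x):\max_kc_k(x)\le t\},$$

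with $W(t)=\underline f$ if no design qualifies.

**Lemma 3.** *In either model of Section 4.1, for fixed $t<t'$,*

$$\mathbb E[W(t')-W(t)\mid f]\le R\big(40L\beta(t'-t)/\rho+2\eta\big).$$

*Proof:* Condition on $f$. Fix $y\in[\underline f,\underline f+R]$, and put $S=\{x:f(x)>y\}$ and $a=(t'-t)/\rho$. Suppose that $W(t)\le y<W(t')$. For the unit-variance constraints $(c_k-t)/\rho$, the set $S$ then has no feasible design, and its chain almost surely has $t_1\le a$.

If $a\le s$, Lemma 1 and Lemma 2 with $m=1$ bound the probability of this by $40L\beta a+2\eta$. If $a>s$, that bound exceeds 1 and holds trivially. Integrating over $y$ gives the result. ∎

**Theorem 2.** *In either model of Section 4.1, for any $\tau>0$ and $\eta\in(0,1/2]$, Algorithm 1 always uses at most*

$$K\,T_c\Big(\frac{\rho\delta}{16\beta}\Big)+L^3\,T_c\Big(\frac\tau{2\beta}\Big)+T_f\Big(\frac\tau{2\beta}\Big)$$

*decoupled evaluations, and*

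$$\mathbb E\big[\max\{OC(x_r),0\}\big]\le2\tau+\bar R\Big(\frac{80L\beta\tau}\rho+7\eta\Big).$$

*Proof:* A refined constraint has $u_k=\ell_k$ and never enters $U$ again. The budget bound therefore follows from the cap in Line 3.

For the analysis, draw in advance the noise for both lists of every constraint. Then $\hat c_k$ is defined whether or not $k$ is refined. Put $g_k=\hat c_k+\tau$.

*Step 1: accuracy of the estimates.* Suppose that a fixed list leaves posterior standard deviation at most $a$ at $x$. In the Bayesian model, the error of the posterior mean at $x$ is centred Gaussian with standard deviation at most $a$.

In the smoothed model, let $\Sigma$ be the kernel, $x_i$ the listed designs, $\sigma_i^2$ their noise variances and $\lambda_i$ the weights of the posterior mean at $x$. Expanding the square shows, as in Vakili et al. (2021), that the posterior variance equals

$$\Big\|\Sigma(x,\cdot)-\sum_i\lambda_i\Sigma(x_i,\cdot)\Big\|_\Sigma^2+\sum_i\lambda_i^2\sigma_i^2.$$

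So the error is a bias of size at most $a$ plus a centred Gaussian with standard deviation at most $a$.

In both models, a union bound and $1+\beta\le2\beta$ show that with probability at least $1-2\eta$,

$$\|\check c_k-c_k\|_\infty\le h/2,\qquad\|\hat c_k-c_k\|_\infty\le\min\{h/2,\tau\}\qquad\text{for all }k.\tag{5}$$

Likewise, $\mathbb E\|\hat f-f\|_\infty\le(1+\sqrt{2\log 2N})\,\tau/(2\beta)\le\tau$.

*Step 2: Theorem 1 applies to $g$ with $v=\rho/2$.* Condition on $(f,\hat f)$, which fixes the order. In the Bayesian model the $g_k$ are independent Gaussian vectors, because the lists are predetermined. The variance of $g_k(x)$ is 1 minus a posterior variance, so it is at least $1/4$.

In the smoothed model, condition also on all the noise. Then $g_k$ is a fixed function minus $\theta_k$, and has variance $\rho^2$.

Let $A$ be the event that (5) holds and that $g$ satisfies (a) and (b) with $v\delta=2h$. In both models, $\mathbb P(A\mid f,\hat f)\ge1-5\eta$.

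*Step 3: on $A$, the cap never stops the algorithm.* By (5), $\ell_k\le g_k\le u_k$ and $u_k-\ell_k\le2h$ at all times. Consider a round in which $U\neq\emptyset$. We have $\max_kg_k(x)\le2h$, and $g_k(x)>-2h$ for $k\in U$. Part (a) gives $|U|\le L$.

We claim that $U$ meets the set $Q$ from part (b). Suppose not. Let $g^-$ and $g^+$ agree with $g$ on $Q$, and equal $\ell$ and $u$ respectively outside $Q$. For $k\in Q$ we have $g_k(x)\le u_k(x)\le0$, so $x$ is feasible for $g^-$. Since $g^-\ge\ell$, no earlier design is, and so $x=\operatorname{first}(g^-)$. But $x$ is infeasible for $g^+$, because $U\neq\emptyset$. This contradicts

$$\operatorname{first}(g^-)=\operatorname{first}(g)=\operatorname{first}(g^+).$$

The sets $U$ of different rounds are disjoint. So at most $L^2$ of them are non-empty, and together they have at most $L^3$ elements.

*Step 4: the opportunity cost.* On $A$, the algorithm either finds $U=\emptyset$ and returns $\operatorname{first}(g)$, or stops in Line 2, in which case $g$ has no feasible design. By (5), $c_k\le g_k\le c_k+2\tau$.

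If some design has $\max_kc_k(x)\le-2\tau$, it follows that $x_r=\operatorname{first}(g)$ is truly feasible and that

$$f(x_r)\ge W(-2\tau)-2\|\hat f-f\|_\infty.$$

Otherwise $W(-2\tau)=\underline f$, and every recommendation is worth at least this much. Also, $f^*=W(0)$ unless $F$ is empty, in which case $OC=0$. Therefore

$$\max\{OC(x_r),0\}\le W(0)-W(-2\tau)+2\|\hat f-f\|_\infty+R\,\mathbf 1_{A^c}.$$

Taking expectations and applying Lemma 3 finishes the proof. ∎

Because $N$ enters only through its logarithm, a fine grid handles continuous domains.

**Corollary 1.** *Consider the Bayesian model on $[0,1]^d$. Suppose that each $\psi\in\{f,c_1,\dots,c_K\}$ has continuous paths and satisfies*

$$\mathbb E(\psi(x)-\psi(y))^2\le H^2\|x-y\|_\infty^{2\alpha}$$

*for some $\alpha\in(0,1]$. There is a grid with $\log N=O_\alpha\big(d\log(2+dHK/(\tau\eta))\big)$ on which Algorithm 1 has the budget of Theorem 2 and*

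$$\mathbb E\big[\max\{OC(x_r),0\}\big]\le3\tau+\bar R(120L\beta\tau+8\eta).$$

*Here $OC$ and $\bar R$ refer to the whole cube.*

*Proof:* Let $\omega_\psi=\sup_{\|x-y\|_\infty\le r}|\psi(x)-\psi(y)|$. The entropy bound of Dudley (1967) gives

$$\mathbb E\omega_\psi\le C_\alpha Hr^\alpha\sqrt{d\log(2/r)}\qquad(r\le1).$$

Choose $r$ to make this at most $\tau\eta/K$, and take a grid of mesh $r$. This can be done with a grid of the stated size.

By Markov's inequality, $\omega_{c_k}\le\tau$ for all $k$ with probability at least $1-\eta$, independently of $f$. On that event, if $F\ne\emptyset$, rounding the optimum to the grid gives $f^*\le W(\tau)+\omega_f$, where $W$ maximises over the grid. Step 4 above now applies with $W(\tau)+\omega_f$ in place of $W(0)$ and failure probability $6\eta$. Lemma 3 with $t'-t=3\tau$ gives the bound. ∎

Finally, let $\mathcal P$ be the class of Bayesian models on at most $N$ designs with the following properties:

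- the $K$ constraints share one kernel;
- this kernel and that of $f$ have rank at most $D$;
- the prior mean of $f$ lies in $[0,1]$, $M=0$, and all noise variances equal 1.

Let $B_{\rm dec}$ be the least budget with which, for every model in $\mathcal P$, some decoupled policy attains $\mathbb E[OC]\le\varepsilon$. Define $B_{\rm cpl}$ in the same way for coupled policies.

**Theorem 3.** *There is an absolute constant $a_0>0$ such that, for $K\ge1$, $16\le D\le N$ and $0<\varepsilon\le a_0/\sqrt{\log D}$,*

$$a_0\Big(\frac{KD}{\log D}+\frac D{\varepsilon^2\log^2D}\Big)\le B_{\rm dec}\le\tilde O\Big(KD+\frac D{\varepsilon^2}\Big),$$

$$a_0\,\frac{KD}{\varepsilon^2\log^2D}\le B_{\rm cpl}\le\tilde O\Big(\frac{KD}{\varepsilon^2}\Big).$$

*Proof:* In $\mathcal P$ we have $\bar R\le1+2\sqrt{2\log2N}$. The decoupled upper bound follows from Theorem 2 and Eqn. (1). All constraints can use the same two lists. Coupled evaluations on these and on the list for $f$ supply everything Algorithm 1 could request, which gives the coupled upper bound.

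For the lower bounds we use two priors, each with $D$ designs and $f\equiv1$. Then $OC\ge0$ and

$$\mathbb E[OC]=\mathbb P(F\ne\emptyset)-\mathbb P(x_r\in F).$$

*Step 1: the cost of screening.* Let all the $c_k(x)$ be independent, with a common mean chosen so that each is satisfied with probability $q=D^{-1/K}$. Then $\mathbb P(F\ne\emptyset)\ge1-e^{-1}$. Give the policy exact values, which can only help it. We may then assume that it never repeats an evaluation.

Let $A_j$ be the expected number of designs that pass their first $j$ constraint evaluations and then receive another. Then $A_{j+1}\le qA_j$ and $\sum_jA_j\le B$. With $J=\lfloor K/2\rfloor$, it follows that

$$A_Jq^{-J}\sum_{i=0}^Jq^i\le B.$$

The expected number of feasible designs that receive more than $J$ constraint evaluations is therefore

$$A_Jq^{K-J}\le\frac BD\cdot\frac{1-q}{1-q^{J+1}}\le\frac{4B\log D}{3KD}.$$

Here we used $1-q\le(\log D)/K$ and $q^{J+1}\le D^{-1/2}\le1/4$.

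A recommended design with at most $J$ constraint evaluations is feasible with conditional probability at most $q^{K-J}\le1/4$. If $B\le KD/(8\log D)$, we conclude that

$$\mathbb E[OC]\ge1-e^{-1}-\tfrac14-\tfrac16>\tfrac15.$$

*Step 2: the cost of accuracy.* Let $z_1<z_2$ have standard normal upper tail probabilities $1/D$ and $1/(2D)$. For $\kappa\in(0,1/2]$ and independent standard normals $\xi$ and $(\zeta_x)$, put

$$c_1(x)=\sqrt{1-\kappa^2}\,\xi+\kappa(z_1-\zeta_x).$$

Give the other constraints the same kernel, and a mean so negative that they all hold everywhere with probability at least $1/2$. Let $V$ be the event that they do and that $0\le\xi\le\kappa(z_2-z_1)$.

The normal hazard rate at $z\ge0$ is at most $z+1$, so $z_2-z_1\ge(\log2)/(z_2+1)$. Since $z_2\le\sqrt{2\log2D}$, we have $\mathbb P(V)\ge a_1\kappa/\sqrt{\log D}$ for an absolute constant $a_1>0$.

Condition on values of $\xi,c_2,\dots,c_K$ in $V$. A design is then feasible if $\zeta_x\ge z_2$, and only if $\zeta_x\ge z_1$. In particular, $\mathbb P(F\ne\emptyset)\ge1-e^{-1/2}>0.39$.

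We bound the chance of success by a change of measure in the manner of Auer et al. (2002). Suppose that the policy evaluates $c_1$ at most $n$ times, of which $n_x$ are at $x$. Let $P$ be the law of its transcript, and let $P_x$ be that law given $\zeta_x\ge z_1$. The law $P_x$ arises by replacing $\zeta_x$ with an independent standard normal $\zeta'$ conditioned to exceed $z_1$. Convexity and the chain rule for relative entropy give

$$\sum_x\mathrm{KL}(P\|P_x)\le\frac{\kappa^2}2\,\mathbb E\sum_xn_x(\zeta_x-\zeta')^2\le\kappa^2n\,\mathbb E\big[\max_x\zeta_x^2+\zeta'^2\big]\le C\kappa^2n\log D$$

for an absolute constant $C$. By the inequalities of Pinsker and Jensen,

$$\mathbb P(\zeta_{x_r}\ge z_1)=\frac1D\sum_xP_x(x_r=x)\le\frac1D+\sqrt{\frac{C\kappa^2n\log D}{2D}}.$$

If $n\le D/(32C\kappa^2\log D)$, this is at most $3/16$, and the conditional expected opportunity cost exceeds $1/5$. Removing the conditioning gives

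$$\mathbb E[OC]\ge\frac{a_1\kappa}{5\sqrt{\log D}}.$$

Take $\kappa=6\varepsilon\sqrt{\log D}/a_1$, which is at most $1/2$ when $a_0$ is small enough. Then attaining $\mathbb E[OC]\le\varepsilon$ requires $n=\Omega\big(D/(\varepsilon^2\log^2D)\big)$.

Each evaluation of $c_1$ costs a decoupled policy one unit and a coupled policy $K+1$ units. Together with Step 1, and after decreasing $a_0$ if necessary, this proves both lower bounds. ∎
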